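# SHARP RADII FOR SEMIDEFINITE BOUNDS ON MEASURES WITH PRESCRIBED MOMENTS

Claude

*Autonomous unpublished manuscript*

Lasserre's semidefinite approximations of $\sup\mu(S)$ under moment conditions use an auxiliary ball of squared radius $A(r)\to\infty$, where $r$ is the relaxation order. We study how fast it may grow, under his compactness and interior point hypotheses. Suppose that the moments have order at most $2d+1$, with $d\ge2$, and include the marginal moments of order $2k$. Then $A(r)=o(r^{4/\max\{2,d-k\}})$ ensures convergence, and in dimension $n\ge5$ this condition is necessary for convergence on all such data. In the plane, convergence for all data is equivalent to $A(r)=o(r^2)$. The suggested choice $A(r)=r$ can fail, which contradicts the original convergence theorem. When $n\ge4$, $S$ is a ball and all moments up to order $2d$ are given, the best choice is $A(r)\asymp r^{4/3}$, with worst-case error of order $r^{-4/3}$.

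*AMS subject classifications.* 60E15, 44A60, 90C22.

*Key words and phrases.* Tchebycheff bounds, moment problem, semidefinite relaxations, sums of squares.

## 1. Introduction

Let $\Phi$ be the set of probability measures on $\mathbb R^n$ with finitely many prescribed moments $\int x^\alpha d\mu=\gamma_\alpha$, $\alpha\in\Gamma$, and let $S$ be a compact semialgebraic set. We consider the approximation of the Tchebycheff bound $\rho^*:=\sup_{\mu\in\Phi}\mu(S)$ by semidefinite programs.

The duality theory of this problem is due to Isii [9], and its complexity is studied by Bertsimas and Popescu [2]. Lasserre [11] splits $\mu$ into a part carried by $S$ and a remainder, and relaxes both to truncated sequences of order $2r$. Since nonnegative polynomials need not be sums of squares, he confines the remainder to a ball $|x|^2\le A(r)$. His Theorem 3.9 asserts convergence to $\rho^*$ whenever $A(r)\to\infty$, with $A(r)=r$ offered as an example.

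The proof in [11] picks a certificate, numbered (5.3) there, on one ball, and then raises $r$ to accommodate its degree. However, raising $r$ also enlarges the ball. The argument therefore covers only radii that grow slowly enough, at an unspecified speed depending on the data.

Later quantitative work has mostly concerned a fixed compact set. Fang and Fawzi [5] and Slot [15] prove the rate $O(r^{-2})$ on the sphere and the ball, and [14] transfers such rates to generalized moment problems. Lower bounds appear in Stengle [16] and Baldi and Slot [1]. Optimal degree bounds are the subject of [3]. See also [17], which records matching worst-case bounds on the sphere, the hard instance being the Choi–Lam form with an additional variable. Unbounded sets have been treated by other hierarchies, based on homogenization [8] or perturbation [10].

For polynomials of degree $2d$, a rate $O(r^{-a})$ on a fixed ball gives only $O(A^d/r^a)$ after dilation. It does not use the moments that are known, and it does not show that any growth condition is necessary.

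In this paper we find the exact growth condition for $n\ge5$, and in some cases for $n=3,4$ (Theorem 3.3). It depends on the difference between the order of the moment conditions and the order of the known marginal moments. The plane is exceptional, since its condition $A(r)=o(r^2)$ works at every order (Theorem 3.4). With $A(r)=r$, four moment conditions in $\mathbb R^4$ can make every relaxation return nearly $1$ while $\rho^*$ is nearly $0$ (Example 1). Finally, for complete sets of moments of even order at least four, $S$ a ball and $n\ge4$, we determine the worst-case error of every choice of radius (Theorem 4.1).

Several tools are borrowed. The gain of four powers goes back to Fefferman and Phong [6], and we claim no novelty for the exponent $4$ on a fixed ball. Polynomial kernels are used in [5, 15]; here they serve as a partition of unity. Proving degree lower bounds by derivative inequalities is an idea of [16]. Our examples use quartics that are not sums of squares, in the same spirit as the instance in [17].

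The proofs of the main results are collected in Section 5.

## 2. Notation and definitions

Let $\mathbb R[x]_s$ be the space of polynomials of degree at most $s$, and let $\|p\|$ be the sum of the absolute values of the coefficients of $p$. We write $f\preceq g$ if $g-f$ is a sum of squares (s.o.s.). The closed ball of radius $R$ about the origin is $B_R$. The letters $c,C$ denote positive constants independent of $r$ and $A$.

*The ball constraint.* Put
$$
\mathcal T_r(A):=\{\sigma_0+(A-|x|^2)\sigma_1:\ \sigma_0,\sigma_1\text{ s.o.s.},\ \deg\sigma_0\le2r,\ \deg\sigma_1\le2r-2\}.
$$
Then $\mathcal T_r(A)\mathcal T_s(A)\subset\mathcal T_{r+s}(A)$. By the Markov–Lukács theorem, $\mathcal T_r(A)$ contains every polynomial in a single coordinate that has degree at most $2r$ and is nonnegative on $[-\sqrt A,\sqrt A]$.

Let $\mathcal L_r(A)$ be the cone of linear functionals on $\mathbb R[x]_{2r}$ that are nonnegative on $\mathcal T_r(A)$. For $L\in\mathcal L_r(A)$, the ball constraint and the Cauchy–Schwarz inequality give
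$$
|L(x^\alpha)|\le A^{|\alpha|/2}L(1),\qquad|\alpha|\le2r.
$$
Hence $1$ is an interior point of $\mathcal T_r(A)$. Also, for $d\le r$, the restrictions of the elements of $\mathcal L_r(A)$ to $\mathbb R[x]_{2d}$ form a closed convex cone.

*The relaxations.* Let $S=\{x:g_j(x)\ge0\text{ for all }j\}$, for finitely many polynomials $g_j$. Let $\Gamma\subset\mathbb N^n$ be finite, with $0\in\Gamma$ and $\gamma_0=1$. We regard $\gamma$ as a functional on $V:=\operatorname{span}\{x^\alpha:\alpha\in\Gamma\}$. Throughout, $A(r)\to\infty$. Written with functionals, program (3.13) of [11] is
$$
\mathbb Q_r\to\begin{cases}
\sup L_y(1),\\
L_y(q^2)\ge0\text{ and }L_y(g_jq^2)\ge0\text{ whenever the argument has degree}\le2r,\\
L_z\in\mathcal L_r(A(r)),\\
L_y+L_z=\gamma\text{ on }V.
\end{cases}
$$

Let $\mathcal M$ be the cone of $\Gamma$-moment vectors of measures on $\mathbb R^n$. We call the data $(\Gamma,\gamma,S)$ *regular* if:

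- $\gamma$ is an interior point of $\mathcal M$;
- $S$ has nonempty interior;
- $\{u\ge0\}$ is compact for some $u=\sigma_0+\sum_j\sigma_jg_j$ with all $\sigma_j$ s.o.s.

These are the hypotheses of [11, Theorem 3.9]. A ball $S$ is always described by its usual quadratic inequality.

The *order* of $\Gamma$ is $\max_{\alpha\in\Gamma}|\alpha|$. For $0\le k\le d$, we say that $\Gamma$ has *type* $(k,d)$ if its order is at most $2d+1$ and $x_1^{2k},\dots,x_n^{2k}\in V$. The latter condition is void when $k=0$.

**Remark 2.1.** We use the following known facts.

(i) Every measure can be replaced by a finitely supported one with the same $\Gamma$-moments and the same mass on $S$ (see the proof of [11, Proposition 3.1]). Consequently, each interior point of $\mathcal M$ has a neighborhood consisting of moment vectors of measures on one finite set. By conic duality, a functional is interior to $\mathcal M$ if and only if it is positive on $\mathcal P\setminus\{0\}$, where $\mathcal P:=\{p\in V:p\ge0\text{ on }\mathbb R^n\}$.

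(ii) Let $X$ be $\mathbb R^n$ or a ball containing $S$, and let $\gamma$ be interior to the cone of moment vectors of measures on $X$. Then [9]
$$
\sup\{\mu(S):\mu\in\Phi,\ \mu(X)=1\}=\min\{\gamma(p):p\in V,\ p\ge\mathbb 1_S\text{ on }X\}.
$$

(iii) For regular data, every polynomial positive on $S$ has the form $\sigma_0+\sum_j\sigma_jg_j$ with all $\sigma_j$ s.o.s. [12]. If $f\ge0$ on $B_1$, then $f+C_fr^{-2}\in\mathcal T_r(1)$ for all large $r$ [15].

(iv) There are nonnegative polynomials that are not s.o.s. among sextics in two variables, quartics in three variables and quartic forms in four variables [7].

Call a functional $L_0$ on $\mathbb R[x]_{2d}$ *definite* if $L_0(q^2)>0$ for all nonzero $q\in\mathbb R[x]_d$. The s.o.s. cone is closed, so every $F\in\mathbb R[x]_{2d}$ outside it satisfies $L_0(F)<0$ for some definite $L_0$.

## 3. Admissible radii

The relevant length scale is $\sqrt A/r$. The first proposition limits how far an element of $\mathcal L_r(A)$ can be from a measure. The second shows that below this scale, a definite functional need satisfy no further condition.

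**Proposition 3.1.** *Let $d\ge2$. There are $C$ and $r_0$, depending only on $n$ and $d$, with the following property. If $r\ge r_0$, $0<A\le r^2$, $L\in\mathcal L_r(A)$, and $p\in\mathbb R[x]_{2d}$ is nonnegative on $\mathbb R^n$, then*
$$
L(p)\ge-C\|p\|\,\frac{A^2}{r^4}\,L\big((1+|x|^2)^{d-2}\big).\tag{3.1}
$$
*If $n=2$, then also $L(p)\ge-C_pA^2r^{-4}L(1)$, where $C_p$ is independent of $r$, $A$ and $L$.*

**Proposition 3.2.** *Let $L_0$ be definite on $\mathbb R[x]_{2d}$. There is $c>0$ such that, for $r\ge d$, $T>0$ and $0<\eta\le cT/r$, the functional $q\mapsto L_0(q(\eta x))$ extends to an element of $\mathcal L_r(T^2)$.*

Such a functional can be placed far from the origin. Write $x=(u,t)\in\mathbb R^{n-1}\times\mathbb R$ and put $T=\sqrt A/2$. Apply Proposition 3.2 in the variables $u$, and compose with the substitution $t=T$. For $\eta\le cT/r$, this gives $L\in\mathcal L_r(A)$ with
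$$
L(t^iu^\alpha)=T^i\eta^{|\alpha|}L_0(u^\alpha),\qquad|\alpha|\le2d,\quad i+|\alpha|\le2r.\tag{3.2}
$$

**Theorem 3.3.** *Let $d\ge2$, $0\le k\le d$ and $m:=\max\{2,d-k\}$.*

(a) *If $A(r)=o(r^{4/m})$, then $\sup\mathbb Q_r\to\rho^*$ for all regular data of type $(k,d)$.*

(b) *Assume that $n\ge5$, or that $n=4$ and $m$ is even, or that $n=3$ and $m=2$. If $A(r)$ is not $o(r^{4/m})$, then*
$$
\limsup_{r\to\infty}\ \sup\mathbb Q_r>\rho^*
$$
*for some regular data of type $(k,d)$. One may take $S$ to be a ball and $\Gamma$ to contain every $\alpha$ with $|\alpha|\le2k$.*

The failure can be almost total.

**Example 1.** Let $n=4$, $A(r)=r$ and $0<\varepsilon<1$. Define $L_0$ on $\mathbb R[u_1,u_2,u_3]_4$ by
$$
L_0(1)=\varepsilon,\quad L_0(u_i^2)=2,\quad L_0(u_1u_2u_3)=b:=1-\varepsilon/8,
$$
$$
L_0(u_i^2u_j^2)=1\ \ (i\ne j),\qquad L_0(u_i^4)=N,
$$
and by $0$ on the other monomials. Its moment matrix consists of three blocks $\left(\begin{smallmatrix}2&b\\b&1\end{smallmatrix}\right)$ and one block indexed by $1,u_1^2,u_2^2,u_3^2$. So $L_0$ is definite for large $N$.

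Take $c$ from Proposition 3.2, and put $\kappa=c/4$ and $U_i=tu_i/\kappa$. Prescribe
$$
\int U_i^2U_j^2\,d\mu=1\quad(i<j),\qquad\int U_1U_2U_3\,d\mu=b.
$$
Measures on two points with opposite values of $U$ realize any positive values of the mass and of the three even moments. They also realize any value of the odd moment whose modulus is at most the geometric mean of those four numbers. Since $b<1$, the vector $\gamma$ is interior to $\mathcal M$.

The Choi–Lam polynomial [4]
$$
p=1+\sum_{i<j}U_i^2U_j^2-4U_1U_2U_3
$$
is nonnegative, and $\gamma(p)=\varepsilon/2$. Let $S$ be a ball about the origin on which $p\ge1/2$. Markov's inequality gives $\rho^*\le\varepsilon$.

Now take $T=\sqrt r/2$ and $\eta=\kappa/T=cT/r$ in (3.2). The resulting $L_z\in\mathcal L_r(r)$ has mass $\varepsilon$ and the four prescribed moments. Together with $L_y=(1-\varepsilon)\delta_0$ it is feasible. Thus
$$
\rho^*\le\varepsilon,\qquad\text{whereas}\qquad\sup\mathbb Q_r\ge1-\varepsilon\quad\text{for every }r\ge4.
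$$
Setting additional coordinates to zero gives the same example for $n>4$.

### 3.1. The planar case

In the plane, the admissible growth does not deteriorate with the order, even when no marginal moment is known.

**Theorem 3.4.** *Let $n=2$. If $A(r)=o(r^2)$, then $\sup\mathbb Q_r\to\rho^*$ for all regular data. Otherwise, for each $d\ge3$, convergence fails for some regular data with $\Gamma=\{|\alpha|\le2d\}$ and $S$ a ball.*

### 3.2. The case $A(r)=r$

**Corollary 3.5.** *Let $A(r)=r$.*

(a) *Convergence holds for regular data if $n\le2$, or if $\Gamma$ has type $(k,d)$ with $d\ge2$ and $d-k\le3$. In particular, it holds if the order is at most $7$, or if $\Gamma=\{|\alpha|\le s\}$ for some $s$.*

(b) *Convergence fails for some regular data of order $8$ if $n\ge4$, and of order $12$ if $n=3$.*

**Remark 3.6.** We do not determine the exact threshold for $n=3$ with $m\ge3$, or for $n=4$ with $m$ odd. In particular, Corollary 3.5 leaves orders $8$ to $11$ in dimension three undecided.

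## 4. The best radius

A small ball excludes measures that belong to $\Phi$, while a large ball admits functionals that are not measures. For complete sets of moments, both effects can be measured up to constants.

**Theorem 4.1.** *Let $d\ge2$ and $\Gamma=\{|\alpha|\le2d\}$, and consider regular data in which $S$ is a ball.*

(a) *For each such data set there is $C$ such that, for all large $r$,*
$$
|\sup\mathbb Q_r-\rho^*|\le C\left(\frac1{A(r)}+\frac{A(r)^2}{r^4}\right).
$$

(b) *Let $n\ge4$. There are two such data sets and a constant $c>0$, all independent of the function $A$, for which, respectively,*
$$
\sup\mathbb Q_r\le\rho^*-\frac c{A(r)}\qquad\text{and}\qquad\sup\mathbb Q_r\ge\rho^*+c\min\left\{1,\frac{A(r)^2}{r^4}\right\}
$$
*whenever $r\ge d$ and $A(r)\ge21$.*

Balancing the two terms gives the following.

**Corollary 4.2.** *Let $n\ge4$, and consider the data of Theorem 4.1. The error is $O(r^{-4/3})$ for each of them if and only if $A(r)\asymp r^{4/3}$. No choice of $A$ makes it $o(r^{-4/3})$ for each of them. For $A(r)=r$, the worst-case error has order $1/r$.*

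## 5. Proofs

We begin with a finite-dimensional counterpart of the Fefferman–Phong inequality.

**Lemma 5.1.** *Let $L$ be a functional on $\mathbb R[x]_4$ that is nonnegative on squares. If $\deg q\le3$ and $q+|x|^4\ge0$ on $\mathbb R^n$, then $L(q)\ge-C_nL(|x|^4)$.*

**Proof.** By approximation and normalization, assume that $L$ is definite and $L(1)=1$. It suffices to construct a random vector $X$ with the same moments as $L$ up to order three and with $E|X|^4\le C_nL(|x|^4)$.

The mean $\bar x=L(x)$ satisfies $|\bar x|^4\le L(|x|^4)$, and $|x-\bar x|^4\preceq8|x|^4+8|\bar x|^4$. So we may translate, rotate and dilate to obtain
$$
L(x_i)=0,\qquad L(x_ix_j)=\lambda_i^2\delta_{ij},\qquad L(|x|^4)=1,
$$
with $1\ge\lambda_1\ge\dots\ge\lambda_n>0$. By Cauchy–Schwarz,
$$
L(\langle v,x\rangle^3)=6\sum_{i\le j\le l}\tau_{ijl}v_iv_jv_l,\qquad|\tau_{ijl}|\le\lambda_l.
$$

Put $\theta=1/(3n^3)$. For each triple $i\le j\le l$, set
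$$
w=\theta^3\lambda_j^4,\qquad a=\frac1{\theta\lambda_j},\qquad b=\frac{\tau_{ijl}}{\theta\lambda_j^2},
$$
so that $|b|\le a$. Let $(\epsilon_1,\epsilon_2,\epsilon_3)$ be uniform on the sign triples with product $1$, and let $e_1,\dots,e_n$ be the standard basis. Let $Y_{ijl}$ equal $a\epsilon_1e_i+a\epsilon_2e_j+b\epsilon_3e_l$ with probability $w$, and $0$ otherwise. This vector is centered, and
$$
E\langle v,Y_{ijl}\rangle^3=6\tau_{ijl}v_iv_jv_l,\qquad
E\langle v,Y_{ijl}\rangle^2\le3\theta\sum_s\lambda_s^2v_s^2,\qquad
E|Y_{ijl}|^4\le81/\theta.
$$

Take these vectors independent. Their sum has the required third moments, and its covariance is at most $\operatorname{diag}(\lambda_s^2)$. Adding an independent centered Gaussian vector with the missing covariance gives $X$. $\square$

**Proof of Proposition 3.1.** Put $R=\sqrt A$ and $h=R/r\le1$, and assume $\|p\|=1$.

*Localization.* Let $N=\lfloor r/(2n(2d+1))\rfloor$, and let
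$$
J(\varphi)=c_N\left(\frac{\sin(N\varphi/2)}{\sin(\varphi/2)}\right)^{4d+2}
$$
be the Jackson kernel with integral $1$ over $[-\pi,\pi]$. On that interval $J(\varphi)\le CN(1+N|\varphi|)^{-4d-2}$. Hence $\int_{-\pi}^\pi\varphi^{2j}J\,d\varphi\le CN^{-2j}$ for $j\le2d$.

For $\psi\in[0,\pi]$, define $k_\psi$ by
$$
k_\psi(R\cos\varphi)=J(\varphi-\psi)+J(\varphi+\psi).
$$
This is a polynomial of degree at most $(2d+1)N$, nonnegative on $[-R,R]$. The polynomials
$$
m_j(t):=\int_0^\pi(t-R\cos\psi)^{2j}k_\psi(t)\,d\psi,\qquad j\le2d,
$$
satisfy $m_0=1$ and $0\le m_j\le Ch^{2j}$ on $[-R,R]$.

For $\psi\in[0,\pi]^n$, put $\xi=(R\cos\psi_i)_i$ and
$$
L_\xi(q):=L\Big(q\prod_ik_{\psi_i}(x_i)\Big).
$$
The product lies in $\mathcal T_{\lfloor r/2\rfloor}(A)$. For $r\ge r_0$, each $L_\xi$ is therefore nonnegative on the squares in $\mathbb R[x]_{4d}$, and $\int L_\xi\,d\psi=L$ on that space.

For $\sigma$ s.o.s. of degree at most $2d$ and $j\le2d$, we claim that
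$$
\int L_\xi\big(\sigma\,|x-\xi|^{2j}\big)\,d\psi\le Ch^{2j}L(\sigma).\tag{5.1}
$$
By the multinomial formula, the left side is a fixed positive combination of terms $L(\sigma\prod_im_{j_i}(x_i))$ with $\sum_ij_i=j$. Both $m_{j_i}(x_i)$ and $Ch^{2j_i}-m_{j_i}(x_i)$ lie in $\mathcal T_{(2d+1)N+2d}(A)$. Telescoping the product gives
$$
C^nh^{2j}-\prod_im_{j_i}(x_i)\in\mathcal T_{r-d}(A)
$$
for $r\ge r_0$. This proves (5.1).

*The local estimate.* Put $w=(1+|\xi|^2)^{1/2}$ and $u=(x-\xi)/w$. Then $p(x)=w^{2d}P(u)$, where $P\ge0$ and $\|P\|\le C$.

Let $q$ be the part of $P$ of degree at most three. Then $q+C|u|^4\ge0$. For $|u|\le1$ this follows from $P\ge0$, and for $|u|\ge1$ from the bound on the coefficients. Lemma 5.1 gives $L_\xi(q(u))\ge-CL_\xi(|u|^4)$.

Each remaining monomial of $P$ has the form $u^{\alpha+\beta}$ with $2\le|\alpha|,|\beta|\le d$, and $\pm2u^{\alpha+\beta}\preceq|u|^{2|\alpha|}+|u|^{2|\beta|}$. Therefore
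$$
L_\xi(p)\ge-C\sum_{j=2}^dw^{2d-2j}L_\xi(|x-\xi|^{2j}).\tag{5.2}
$$
Since $w^2\preceq2(1+|x|^2)+2|x-\xi|^2$, it follows that
$$
L_\xi(p)\ge-C\sum_{j=2}^dL_\xi\big((1+|x|^2)^{d-j}|x-\xi|^{2j}\big).
$$
Integrating, and using (5.1) and $h\le1$, proves (3.1).

*The plane.* Constants may now depend on $p$. Nonnegative quadratics are s.o.s., so after lowering $d$ we may assume $\deg p=2d\ge4$. We claim that for large $|\xi|$ there is a complex-valued analytic function $g$ near $\xi$ with
$$
p=|g|^2,\qquad|\partial^\alpha g(\xi)|\le C_\alpha|\xi|^{d-|\alpha|}.\tag{5.3}
$$

This claim is invariant under rotations, so assume that the leading form of $p$ vanishes on neither axis. By symmetry, consider only $|\xi_2|\le\xi_1$. The polynomial $f(v,s)=s^{2d}p(1/s,v/s)$ is nonnegative, and its leading coefficient in $v$ is a constant $a>0$.

By the Newton–Puiseux theorem, the roots of $f$ in $v$ are convergent power series in a fractional power of $s$. Those with real coefficients have even multiplicity, since $f\ge0$. The others occur in conjugate pairs. Thus $f(v,s)=a\prod_{j=1}^d|v-v_j(s)|^2$ for real $v$ and small $s>0$. Put
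$$
g(x)=\sqrt a\,\prod_{j=1}^d\big(x_2-x_1v_j(1/x_1)\big).
$$
This function is holomorphic and $O(|\xi|^d)$ on the polydisc of radius $\xi_1/2$ about $\xi$. Cauchy's estimates give (5.3).

Let $G$ be the Taylor polynomial of $g$ of degree $2d$ at $\xi$. Then $p-|G|^2$ contains only terms $(x-\xi)^\alpha$ with $2d<|\alpha|\le4d$. Their coefficients are $O(|\xi|^{2d-|\alpha|})$, hence bounded. Since $|G|^2$ is s.o.s., we obtain
$$
L_\xi(p)\ge-C\sum_{j=2}^{2d}L_\xi(|x-\xi|^{2j}).
$$
For bounded $\xi$, the same inequality follows from (5.2). Integrating and using (5.1) with $\sigma=1$ completes the proof. $\square$

**Proof of Proposition 3.2.** By dilation, take $T=1$. Put $s=\eta r$, and assume $s\le1$.

Suppose that no extension exists. By separation, some $p\in\mathbb R[x]_{2d}$ is nonnegative under all of $\mathcal L_r(1)$, while $P(X):=p(\eta X)$ satisfies $L_0(P)<0$. After adding a small constant to $p$, we have $p\in\mathcal T_r(1)$. Thus
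$$
p=|f|^2+(1-|x|^2)|g|^2,
$$
where $f$ and $g$ are vectors of polynomials of degree at most $r$. Normalize $\|P\|=1$. Then
$$
|f(x)|+|g(x)|\le C(1+|x|/\eta)^d\le Cs^{-d}(1+r|x|)^d,\qquad|x|\le1/2.
$$

Choose $r'\in\{r,r+1\}$ odd. Let $K(t)$ be the Chebyshev polynomial of degree $r'$ divided by $r't$. Then $|K(0)|=1$, and $|K(t)|\le2/(1+r|t|)$ on $[-1,1]$.

For unit vectors $a$ and $v$, the polynomial $\langle a,f(tv/2)\rangle K(t)^d$ has degree at most $(d+1)r$ and is bounded by $Cs^{-d}$ on $[-1,1]$. By Bernstein's inequality, its $j$th derivative at $0$ is $O(s^{-d}r^j)$. Likewise $K^{(j)}(0)=O(r^j)$. Dividing by $K^d$, and treating $g$ in the same way, gives
$$
|\partial^\alpha f(0)|+|\partial^\alpha g(0)|\le Cs^{-d}r^{|\alpha|},\qquad|\alpha|\le2d.
$$
The constant does not depend on the number of components of $f$ and $g$.

Now $P=|\Psi|^2$ near the origin, where
$$
\Psi(X)=\big(f(\eta X),\ (1-\eta^2|X|^2)^{1/2}g(\eta X)\big).
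$$
The Taylor coefficients of $\Psi$ satisfy $|\Psi_\alpha|\le Cs$ for $d<|\alpha|\le2d$. Let $\tilde\Psi$ be its Taylor polynomial of degree $d$, and let $M=\max_{|\alpha|\le d}|\Psi_\alpha|$. Comparing coefficients up to degree $2d$ gives
$$
\big\|P-|\tilde\Psi|^2\big\|\le CMs.
$$
Hence $1\le CM(M+s)$, so $M$ is bounded below by a positive constant. Since $L_0$ is definite,
$$
L_0(P)\ge c_1M^2-CMs.
$$
This is positive once $s$ is below a constant, a contradiction. $\square$

The next lemma turns one badly behaved polynomial into a badly behaved Tchebycheff problem.

**Lemma 5.2.** *Let $L_r\in\mathcal L_r(A(r))$ for $r$ in an infinite set $I$. Suppose that $L_r|_V\to\ell$ and that $\ell(p)<0$ for some $p\in\mathcal P$. Then there are regular data with this $\Gamma$ and with $S$ a ball such that $\limsup_r\sup\mathbb Q_r>\rho^*$.*

**Proof.** The cone $\mathcal P$ is closed and pointed, so we may take $p$ on an extreme ray. Choose $x_0$ with $p(x_0)>0$. The cone
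$$
\mathcal C=\{q\in\mathcal P:\ell(q)\ge0\}+\{q\in\mathcal P:q(x_0)=0\}
$$
is closed and pointed. By extremality, it does not contain $p$. Hence some functional $\Lambda$ is positive on $\mathcal C\setminus\{0\}$ and satisfies $\Lambda(p)<0$. Note that $\Lambda(1)>0$.

Positivity on the first summand means that $\Lambda$ is interior to $\mathcal M+\mathbb R_+\ell$. So $\Lambda-\lambda\ell$ is interior to $\mathcal M$ for some $\lambda\ge0$. By Remark 2.1(i), for large $r\in I$ the functional $\Lambda-\lambda L_r|_V$ is represented by a measure on a fixed finite set. Therefore $\Lambda$ extends to an element of $\mathcal L_r(A(r))$ for large $r\in I$.

Positivity on the second summand and compactness show that
$$
\tau:=\max\{-\Lambda(q):q\in\mathcal P,\ q(x_0)=1\}
$$
is finite and attained, say at $q_0$. It is positive because $\Lambda(p)<0$. Put
$$
N=\Lambda(1)+2\tau,\qquad\gamma=(\Lambda+2\tau\delta_{x_0})/N.
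$$
Then $\gamma$ is positive on $\mathcal P\setminus\{0\}$, hence interior to $\mathcal M$.

Let $S$ be a ball about $x_0$ on which $q_0\ge2/3$. Markov's inequality gives $\rho^*\le\frac32\gamma(q_0)=\frac32\tau/N$. On the other hand, $L_y=(2\tau/N)\delta_{x_0}$ and an extension of $\Lambda/N$ form a feasible pair. So $\sup\mathbb Q_r\ge2\tau/N$ for large $r\in I$. $\square$

**Proof of Theorem 3.3.** (a) A finitely supported $\mu\in\Phi$ gives a feasible pair of value $\mu(S)$ for all large $r$. Hence $\liminf_r\sup\mathbb Q_r\ge\rho^*$.

Take $p\in V$ with $p\ge\mathbb 1_S$ and $\gamma(p)=\rho^*$. Its degree is even, hence at most $2d$. Fix $\varepsilon>0$. By Remark 2.1(iii), for large $r$ every feasible pair satisfies
$$
(1-\varepsilon)L_y(1)\le L_y(p)=\rho^*-L_z(p).\tag{5.4}
$$

We have $L_z(1)\le1$ and $L_z(x_i^{2k})\le\gamma(x_i^{2k})$. The maximum of $L_z(x^{2\alpha})$ over the simplex $|\alpha|\le k$ is attained at a vertex. Indeed, take a maximizer of largest Euclidean norm. If it were not a vertex, it would be the midpoint of two other lattice points of the simplex. By Cauchy–Schwarz both would be maximizers, and one would have larger norm.

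Thus $L_z((1+|x|^2)^k)\le C$. By the ball constraint, each further factor $1+|x|^2$ multiplies this bound by at most $1+A(r)$. So $L_z((1+|x|^2)^{d-2})\le CA(r)^{m-2}$, and Proposition 3.1 gives
$$
-L_z(p)\le CA(r)^m/r^4.\tag{5.5}
$$
The right side tends to zero. Since $\varepsilon$ is arbitrary, (5.4) proves (a).

(b) There is $a>0$ such that $A(r)\ge ar^{4/m}$ for all $r$ in an infinite set $I$.

Suppose first that $m=2$. Take $\Gamma=\{|\alpha|\le2d\}$. By Remark 2.1(iv), there are a nonnegative $F\in\mathbb R[x]_{2d}$ and a definite $L_0$ with $L_0(F)<0$. By Proposition 3.2 with $\eta=c\sqrt a$, the fixed functional $\ell(q)=L_0(q(\eta x))$ extends to $\mathcal L_r(A(r))$ for $r\in I$, $r\ge d$. It is negative on $F(x/\eta)$, so Lemma 5.2 applies.

Now let $m=d-k\ge3$, and write $x=(u,t)$. Choose a nonnegative quartic $F(u)$ that is not s.o.s., taking it homogeneous if $n\ge5$. Choose a definite $L_0$ on $\mathbb R[u]_{2d}$ with $L_0(F)<0$. With $c$ from Proposition 3.2, put
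$$
T=\tfrac12\sqrt{A(r)},\qquad\kappa=c(\sqrt a/2)^{m/2},\qquad\eta=\kappa T^{1-m/2}.
$$
Then $\eta\le cT/r$ for $r\in I$. Define
$$
p(u,t)=t^{2k}F\big(t^{m/2-1}u/\kappa\big).
$$
When $F$ is homogeneous, this is to be read as $\kappa^{-4}t^{2d-4}F(u)$. In the remaining case $n=4$, the exponent $m/2-1$ is an integer. Either way, $p$ is a nonnegative polynomial of degree $2d$.

Let $\Gamma$ consist of the exponents of $p$ and all $\alpha$ with $|\alpha|\le2k$. Let $L_r$ be $T^{-2k}$ times the functional in (3.2). On each monomial of $p$, its value is independent of $r$, and $L_r(p)=L_0(F)<0$. On a monomial $t^iu^\alpha$ of degree at most $2k$, its value is $T^{i-2k}\eta^{|\alpha|}L_0(u^\alpha)$. This converges, since $T\to\infty$ and $\eta\to0$. Lemma 5.2 applies again. $\square$

**Proof of Theorem 3.4.** For convergence, combine (5.4) with the planar estimate in Proposition 3.1 and $L_z(1)\le1$. For the converse, use the case $m=2$ of the preceding proof, with a nonnegative bivariate sextic that is not s.o.s. $\square$

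**Proof of Corollary 3.5.** For $n=1$, the polynomial in (5.4) is s.o.s., so $L_z(p)\ge0$. The rest of (a) follows from Theorems 3.3 and 3.4.

For $n\ge4$, part (b) is Example 1. For $n=3$, take a nonnegative bivariate sextic $F$ and a definite $L_0$ with $L_0(F)<0$. Use $\kappa$, $T$ and $\eta$ as in Example 1. The nonnegative polynomial $p=F(tu/\kappa)$ has degree $12$. On $1$ and on the monomials of $p$, the functional (3.2) is independent of $r$, and its value at $p$ is $L_0(F)$. Apply Lemma 5.2. $\square$

**Proof of Theorem 4.1.** Write $A=A(r)=R^2$.

(a) We first bound the loss due to truncation. Choose $R_0\ge1$ such that $S\subset B_{R_0}$ and $\gamma$ is interior to the moment cone of $B_{R_0}$. Then $\|p\|\le C\gamma(p)$ for every $p\in V$ that is nonnegative on $B_{R_0}$.

Let $R\ge R_0$. Measures in $\Phi$ carried by $B_R$ are feasible for $\mathbb Q_r$. So Remark 2.1(ii) gives $p\in V$ with $p\ge\mathbb 1_S$ on $B_R$ and $\gamma(p)\le\sup\mathbb Q_r\le1$. In particular, $\|p\|\le C$.

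For a unit vector $v$, the polynomial $s\mapsto s^{2d}p(v/s)$ is nonnegative at $s=\pm1/R$, and its second derivative is bounded on $[-1,1]$. It is therefore at least $-C/R^2$ between those two points. Hence
$$
p+CA^{-1}|x|^{2d}\ge\mathbb 1_S\quad\text{on }\mathbb R^n,
$$
which gives $\rho^*\le\sup\mathbb Q_r+C/A$.

For the opposite inequality we may assume $A\le r^2$, since $\sup\mathbb Q_r\le1$. As $S$ is a ball, Remark 2.1(iii) allows $\varepsilon=C/r^2\le C/A$ in (5.4). Now use (5.5) with $m=2$.

(b) *First data set.* Let $S$ be the ball of radius $1$ about $2e_1$, and put
$$
a(s)=\prod_{i=1}^{d-1}\frac{s+i}{1+i}.
$$
Let $\mu_0$ put mass $1/2$ at $e_1$, and divide the remaining mass equally among nondegenerate Gaussian measures on the hyperplanes $x_1=-i$, $1\le i\le d-1$. Let $\tau(q)$ be the mean over the unit sphere of the homogeneous part of $q$ of degree $2d$. Set
$$
\gamma(q)=\int q\,d\mu_0+\tau(q).
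$$

Suppose that $q\in\mathcal P$ and $\gamma(q)=0$. Then $\deg q\le2d-2$, and $q$ vanishes to second order on the $d-1$ hyperplanes. So $q$ is a constant multiple of $a(x_1)^2$, and $q(e_1)=0$ forces $q=0$. The data are therefore regular. Since $\tau\ge0$ on $\mathcal P$, Remark 2.1(ii) gives $\rho^*\ge\mu_0(S)=1/2$.

Consider
$$
p_A=a(x_1)^2\,\frac{A-x_1^2}{A-1}\in\mathcal T_d(A).
$$
It equals $1$ at $x_1=1$. For $A\ge21$ it is nondecreasing on $[1,3]$, because its logarithmic derivative there is at least $1/2-6/(A-9)$.

The polynomial $(x_1-1)(3-x_1)$ is the defining polynomial of $S$ plus a sum of squares. Hence the Markov–Lukács theorem gives $L_y(p_A-1)\ge0$ for every feasible pair. Consequently,
$$
L_y(1)\le\gamma(p_A)=\frac12-\frac{\tau\big(x_1^2a(x_1)^2\big)}{A-1}\le\rho^*-\frac cA.
$$

*Second data set.* By Straszewicz's theorem, the exposed points of a compact convex set are dense among its extreme points [13, Theorem 18.6]. Since $n\ge4$, the cone of nonnegative quartic forms therefore has an exposed ray spanned by a form $F$ that is not s.o.s.

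An exposing functional is a finite positive combination of evaluations on the unit sphere. So there is a finite set $Z$ of unit vectors such that the nonnegative quartic forms vanishing on $Z$ are exactly the nonnegative multiples of $F$. The set $Z$ spans $\mathbb R^n$, since otherwise some nonzero form $\langle v,x\rangle^4$ would vanish on it.

Put
$$
b(x)=\prod_{i=1}^{d-2}\big(1-(i+1)x_1\big),\qquad p^*=b^2F.
$$
Let $E$ be the union of the segments $[-v,v]$, $v\in Z$, and of the sections of $B_1$ by the hyperplanes on which $b$ vanishes. Let $\psi$ be the sum of the Lebesgue measures on these pieces, normalized to have mass one.

We need two observations about $p\in\mathbb R[x]_{2d}$. Subscripts denote homogeneous components.

1. *If $p$ and $\nabla p$ vanish on $E$, then $p_2=0$.* Indeed, $p=b^2G$ with $\deg G\le4$, and $G$ and $\nabla G$ vanish on the lines $\mathbb Rv$, $v\in Z$. Thus $G_0=G_1=0$, and $\nabla G_2$ vanishes on the spanning set $Z$.

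2. *If $p\ge0$ on $B_2$ and $\int p\,d\psi=0$, then $p$ is a nonnegative multiple of $p^*$.* Here the first observation applies, and $G\ge0$ near the origin forces $G_3=0$. Then $G=G_4$ is nonnegative and vanishes on $Z$.

Choose $x_0$ with $p^*(x_0)>0$ and $\nabla p^*(x_0)\ne0$. Choose a small ball $S\subset\{p^*\ge p^*(x_0)\}$ with $x_0$ on its boundary. Let $\gamma$ be the moment vector of $(\psi+\delta_{x_0})/2$. By the second observation, the data are regular. Markov's inequality for $p^*$ gives $\rho^*=1/2$.

Take a definite $L_0$ on $\mathbb R[x]_{2d}$ with $L_0(F)<0$. After symmetrization under $x\mapsto-x$, it vanishes on forms of odd degree. We claim that there are $c,\eta_0>0$ such that, for $p\in\mathbb R[x]_{2d}$ and $0<\eta\le\eta_0$,
$$
p\ge0\text{ on }B_2\ \text{ and }\ L_0(p(\eta x))\ge0\quad\Longrightarrow\quad\int p\,d\psi\ge c\,\eta^4p(x_0).\tag{5.6}
$$

Normalize $\|p\|=1$ and put $\delta=\int p\,d\psi$. It suffices to show $\delta\ge c\eta^4$ when $\delta$ is below a fixed small constant. By compactness and the second observation, $p$ is then close to $p^*/\|p^*\|$. Since $p_4^*=F$, we have $L_0(p_4)\le-c_1<0$.

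Equivalence of norms on each piece of $E$ gives $0\le p\le C\delta$ on $E$. Since $p$ is nonnegative on $B_2$ and has bounded second derivatives there, it follows that $|\nabla p|\le C\sqrt\delta$ on $E$. By the first observation, the linear map $p\mapsto p_2$ factors through $p\mapsto(p,\nabla p)|_E$. Thus $\|p_2\|\le C\sqrt\delta$, and
$$
0\le L_0(p(\eta x))\le C\delta+C\eta^2\sqrt\delta-c_1\eta^4+C\eta^6.
$$
For small $\eta_0$ this forces $\delta\ge c\eta^4$, which proves (5.6).

Finally, take $\eta=c_2\min\{1,R/r\}$ with $c_2$ small. The closed convex cone $\mathcal L_r(A)|_{\mathbb R[x]_{2d}}$ contains the evaluations at points of $B_2$. By Proposition 3.2, it also contains $p\mapsto L_0(p(\eta x))$. By (5.6) and separation, it contains $\psi-c\eta^4\delta_{x_0}$.

Take for $L_z$ half of an extension of this functional, and put $L_y=\frac12(1+c\eta^4)\delta_{x_0}$. This pair is feasible, so $\sup\mathbb Q_r\ge\rho^*+c\eta^4/2$. $\square$
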